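# Data-Driven Cascade Stabilisation by Superposition: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Williams, Mylvaganam and Scarciotti showed that a cascade of $\mathcal N$ unknown discrete-time linear systems can be stabilised from noise-free input and state data by a recursive forwarding design. We give a short, self-contained proof of this theorem. It is a single induction on one-step transitions, and it uses neither the Sylvester equation nor a model-based forwarding theorem. The only assumption is that the matrix inequalities and linear equations of the design are feasible. The proof also expresses the recursion entirely in terms of the data. For completeness, we derive directly the accompanying Sylvester error bound, for disjoint spectra, and the stability estimate for two noisy subsystems, under the original signal-to-noise and small-gain conditions.

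**Index Terms.** Cascade systems, data-driven control, forwarding, linear matrix inequalities.

## I. Introduction

The *cascade*

$$
x_i(k+1)=A_ix_i(k)+B_ix_{i-1}(k),\qquad i=1,\dots,\mathcal N, \tag{1}
$$

has states $x_i(k)\in\mathbb R^{n_i}$ and input $u(k)=x_0(k)\in\mathbb R^{n_0}$. Mao, Williams, Mylvaganam and Scarciotti [1] stabilise (1) when the matrices $A_i$ and $B_i$ are unknown. For each subsystem they solve a linear matrix inequality (LMI), and for each link a linear equation, all built from one recorded trajectory. Their main stabilisation result, [1, Theorem 12], states that the resulting feedback works for any $\mathcal N\ge2$.

The proof in [1], which is the only one we know, has three layers. First, the linear equations are shown to determine the unique solutions of certain Sylvester equations. Second, a model-based theorem is proved by induction from those solutions and the associated error dynamics. Third, the data-based and model-based objects are matched stage by stage, and a stabilisation theorem of De Persis and Tesi [2] is applied at each stage.

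In this note we replace these layers by one superposition argument. A step of the closed loop splits into two parts. In the first, only the newest subsystem has a nonzero state, and the outcome is read from (1). In the second, that subsystem reproduces a linear combination of its recorded samples, and the outcome is read from the data.

*Cascade Stabilisation:* Forwarding goes back to [3], [4]; see [5] for its linear form based on Sylvester equations. The design studied here, including its coordinates and its triangular closed loop, is that of [1]. That combinations of recorded trajectories are again trajectories is the elementary half of the fundamental lemma [6]. The LMIs come from [2], and [7, Theorems 16 and 17] shows that the noise-free LMI needs no rank assumption. Equations like (6) below appear in [8, Remark 14] for output regulation. The possibility of replacing rank conditions by feasibility is pointed out in [1, Remark 3]. Our contribution is the proof.

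**Contributions.**

- (I) We prove [1, Theorem 12], and hence its two-subsystem case [1, Theorem 6], for noise-free data whenever the design is feasible. No rank or spectral hypothesis is used.
- (II) The recursion in [1, Theorem 12] contains the unknown $A_i$. The same proof evaluates it from the data alone.
- (III) We give short derivations of the two noise results, [1, Theorems 4 and 10], under their remaining hypotheses and without their rank conditions. The second concerns $\mathcal N=2$ only.

**Organisation.** Section II collects the elementary facts we use. Section III-A states the design, and Section III-B contains the main theorem and its proof. Section III-C, on which the main proof does not depend, treats noise. Section III-D gives an example, and Section IV concludes.

**Notation.** A matrix is Schur if its spectrum $\lambda(\cdot)$ lies in the open unit disc. The relation $P\succ0$ means that $P$ is symmetric and positive definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{col}$ for vertical stacking. We set $x=\operatorname{col}(x_1,\dots,x_{\mathcal N})$ and $\zeta_{1:i}=\operatorname{col}(\zeta_1,\dots,\zeta_i)$. Capital letters denote recorded data, as in $X_-=[x(0)\ \cdots\ x(T-1)]$ and $X_+=[x(1)\ \cdots\ x(T)]$.

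## II. Preliminaries

### A. Transitions of a Cascade

A *transition* is a triple $(u,x,x^+)$ such that $x_i^+=A_ix_i+B_ix_{i-1}$ for all $i$, where $x_0=u$. Two properties are immediate.

- (T1) Transitions form a linear space. In particular, for noise-free data, $\tau[g]:=(U_-g,\,X_-g,\,X_+g)$ is a transition for every $g\in\mathbb R^T$.
- (T2) Two transitions with the same $x_{i-1}$ and $x_i$ have the same $x_i^+$.

### B. The Lyapunov Test

If $P\succ0$ and $P-FPF^\top\succ0$, then $F$ is Schur. Indeed, $y^*F=\mu y^*$ with $y\neq0$ gives $(1-|\mu|^2)\,y^*Py>0$. Taking a Schur complement, we obtain

$$
\begin{bmatrix}P&FP\\ PF^\top&P\end{bmatrix}\succ0\quad\Longrightarrow\quad F\text{ is Schur}. \tag{2}
$$

## III. Cascade Stabilisation

### A. Problem Formulation

The design of [1] constructs gains $N_i$ and matrices $\mathcal Y_i$. These define the signals

$$
\zeta_1:=x_1,\qquad \zeta_i:=x_i-\mathcal Y_{i-1}\zeta_{1:i-1},\qquad v_i:=u-\sum_{j<i}N_j\zeta_j, \tag{3}
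$$

whose data matrices are $Z_{i,\pm}$ and $V_{i,-}$. Note that $x_i=\mathcal C_i\zeta_{1:i}$, where $\mathcal C_1:=I$ and $\mathcal C_i:=[\mathcal Y_{i-1}\ \ I]$ for $i\ge2$. For $i=1,\dots,\mathcal N$ in turn, the design proceeds as follows.

**Step 1.** Choose any $Q_i\in\mathbb R^{T\times n_i}$ such that

$$
\begin{bmatrix}Z_{i,-}Q_i&Z_{i,+}Q_i\\ Q_i^\top Z_{i,+}^\top&Z_{i,-}Q_i\end{bmatrix}\succ0. \tag{4}
$$

Set $P_i:=Z_{i,-}Q_i$, $H_i:=Q_iP_i^{-1}$ and $N_i:=V_{i,-}H_i$. Note that $Z_{i,-}H_i=I$.

**Step 2.** Set $\mathcal A_1:=A_1+B_1N_1$ and $\mathcal B_1:=B_1$. For $i\geq2$, set

$$
\mathcal A_i:=\begin{bmatrix}\mathcal A_{i-1}&\mathcal B_{i-1}N_i\\ 0&A_i-\mathcal Y_{i-1}\mathcal B_{i-1}N_i\end{bmatrix},\qquad
\mathcal B_i:=\begin{bmatrix}\mathcal B_{i-1}\\-\mathcal Y_{i-1}\mathcal B_{i-1}\end{bmatrix}. \tag{5}
$$

**Step 3.** If $i<\mathcal N$, choose any $G_i$ such that

$$
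X_{i+1,+}G_i=X_{i+1,-}G_i\mathcal A_i,\qquad X_{i,-}G_i=\mathcal C_i, \tag{6}
$$

and set $\mathcal Y_i:=X_{i+1,-}G_i$.

### B. The Noise-free Problem

**Theorem 1.** *Consider noise-free data from (1), and suppose that (4) and (6) are feasible at every stage. Then, whichever solutions are chosen, the feedback*

$$
u=\sum_{i=1}^{\mathcal N}N_i\zeta_i \tag{7}
$$

*renders (1) asymptotically stable. Moreover, $\mathcal A_1=Z_{1,+}H_1$ and, for $i\ge2$,*

$$
\mathcal A_i=\begin{bmatrix}\mathcal A_{i-1}&(Z_{1:i-1,+}-\mathcal A_{i-1}Z_{1:i-1,-})H_i\\ 0&Z_{i,+}H_i\end{bmatrix}. \tag{8}
$$

*Proof.* We regard $\zeta_i$ and $v_i$ as linear functions of a transition, and define $\zeta_i^+$ by (3) with $x^+$ in place of $x$. We show by induction on $i$ that

$$
\text{every transition with } v_{i+1}=0 \text{ satisfies }\ \zeta_{1:i}^+=\mathcal A_i\zeta_{1:i}. \tag{9}
$$

For $i=1$ this is the definition of $\mathcal A_1$. Let $i\ge2$, take a transition with $v_{i+1}=0$, and put $w:=\zeta_i$, so that $v_i=N_iw$. By (T1) it is the sum of

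- (a) the transition with $x_i=w$, $u=N_iw$ and all other $x_j$ zero, for which $\zeta_{1:i}=\operatorname{col}(0,w)$ and $v_i=N_iw$, and
- (b) a transition with $\zeta_i=0$ and $v_i=0$.

By linearity, it suffices to check (9) on each.

*(a)* Here $x_1^+=B_1N_iw$, $x_j^+=0$ for $1<j<i$, and $x_i^+=A_iw$. Substitution in (3) gives $\zeta_{1:i-1}^+=\mathcal B_{i-1}N_iw$ and $\zeta_i^+=(A_i-\mathcal Y_{i-1}\mathcal B_{i-1}N_i)w$. This is the last block column of $\mathcal A_i$ applied to $w$.

*(b)* The induction hypothesis gives $\zeta_{1:i-1}^+=\mathcal A_{i-1}\zeta_{1:i-1}$, so it remains to show that $\zeta_i^+=0$. Put $g:=G_{i-1}\zeta_{1:i-1}$. Then $X_{i-1,-}g=x_{i-1}$ by (6), and $X_{i,-}g=x_i$ because $\zeta_i=0$. Comparing with $\tau[g]$ through (T2), and using (6) again, we get

$$
x_i^+=X_{i,+}g=\mathcal Y_{i-1}\mathcal A_{i-1}\zeta_{1:i-1}=\mathcal Y_{i-1}\zeta_{1:i-1}^+ .
$$

Hence $\zeta_i^+=0$, and (9) is proved.

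Now let $w$ be arbitrary. The transition $\tau[H_iw]$ has $\zeta_i=w$ and $v_i=N_iw$, hence $v_{i+1}=0$. Thus (9) gives $Z_{1:i,+}H_i=\mathcal A_iZ_{1:i,-}H_i$. Since $Z_{i,-}H_i=I$, this yields $\mathcal A_1=Z_{1,+}H_1$ and (8).

The block triangular matrix $\mathcal A_{\mathcal N}$ therefore has diagonal blocks $Z_{i,+}H_i$, and these are Schur by (4) and (2). Under (7) we have $v_{\mathcal N+1}=0$, so by (9) the closed loop is $\zeta_{1:\mathcal N}^+=\mathcal A_{\mathcal N}\zeta_{1:\mathcal N}$. The map $x\mapsto\zeta_{1:\mathcal N}$ is block triangular with identity diagonal, hence invertible, and the claim follows. ∎

**Remark 1 (Relation to [1, Theorem 12]).** In [1] the recursion starts from $[\mathcal A_1\ \ \mathcal B_1]:=X_{1,+}\Gamma$, where $\Gamma$ is any solution of

$$
\begin{bmatrix}X_{1,-}\\U_-\end{bmatrix}\Gamma=\begin{bmatrix}I&0\\N_1&I\end{bmatrix}.
$$

Since $X_{1,+}=A_1X_{1,-}+B_1U_-$, this agrees with Step 2. For $i\ge2$, the second equation of (6) is printed in [1] with $X_{i+1,-}$ in place of $X_{i,-}$. This is an index misprint, as the dimensions and the proof given there show. The rest of the design is identical.

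In addition, [1] assumes that $\operatorname{col}(X_{i+1,-},X_{i,-})$ and $\operatorname{col}(Z_{i,-},V_{i,-})$ have full row rank and that $\lambda(\mathcal A_i)\cap\lambda(A_{i+1})=\emptyset$. Theorem 1 thus contains [1, Theorem 12].

**Remark 2 (Feasibility).** Feasibility of (4) is a premise in [1] as well. Feasibility of (6) follows from the hypotheses just listed. For disjoint spectra, $\mathcal Y\mathcal A_i=A_{i+1}\mathcal Y+B_{i+1}\mathcal C_i$ has a solution $\mathcal Y$. By full row rank, some $G_i$ satisfies $X_{i+1,-}G_i=\mathcal Y$ and $X_{i,-}G_i=\mathcal C_i$. Then $X_{i+1,+}G_i=A_{i+1}\mathcal Y+B_{i+1}\mathcal C_i=\mathcal Y\mathcal A_i$, which is (6).

**Remark 3 (Implementation).** The proof of (8) at stage $i$ uses (6) only at earlier stages. Hence (8) can replace Step 2, and neither $A_i$ nor $\mathcal B_i$ has to be computed.

### C. Cascade Stabilisation with Noise-corrupted Data

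The noise results of [1] follow from one multiplication of the data equation. In particular, the auxiliary problem of [1, Lemma 2], which involves the unknown noise, is not needed. We begin with [1, Lemma 3 and Theorem 4].

**Lemma 2.** *Let $\bar X_+=A\bar X_-+B\bar U_--R$. Let $G$ satisfy $\bar X_+G=\bar X_-G(S+\Delta S)$ and $\bar U_-G=C$, and set $\hat\Theta:=\bar X_-G$. Then*

$$
A\hat\Theta-\hat\Theta S+BC=RG+\hat\Theta\,\Delta S. \tag{10}
$$

*If $\lambda(A)\cap\lambda(S)=\emptyset$ and $A\Theta-\Theta S+BC=0$, then*

$$
\|\Theta-\hat\Theta\|\le\|\Theta-\hat\Theta\|_F\le\frac{\|G\|_F\left(\|R\|+\|\bar X_-\|\,\|\Delta S\|\right)}{\sigma_{\min}(I\otimes A-S^\top\otimes I)}.
$$

*Proof.* Multiplying the data equation by $G$ gives (10). Hence the map $D\mapsto AD-DS$ sends $\hat\Theta-\Theta$ to $RG+\bar X_-G\,\Delta S$, whose Frobenius norm is at most the numerator. The matrix of this map is $I\otimes A-S^\top\otimes I$, which is nonsingular for disjoint spectra. ∎

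Now let $\mathcal N=2$. Add a disturbance $d_i$ to the $i$-th equation of (1), and suppose that only $\bar x_i=x_i+\Delta x_i$ is measured. With $\bar x_0=u$ and $\Delta x_0=0$, we have

$$
\bar x_i^+=A_i\bar x_i+B_i\bar x_{i-1}-r_i,\qquad r_i:=A_i\Delta x_i+B_i\Delta x_{i-1}-\Delta x_i^+-d_i. \tag{11}
$$

The signals (3) are now formed from $\bar x$. Thus $\zeta_{1:2}=L\bar x$, where $L:=\begin{bmatrix}I&0\\-\mathcal Y_1&I\end{bmatrix}$.

The design of [1] changes in two ways. In Step 1, (4) is replaced by

$$
\begin{bmatrix}P_i-\alpha_iZ_{i,+}Z_{i,+}^\top&Z_{i,+}Q_i\\Q_i^\top Z_{i,+}^\top&P_i\end{bmatrix}\succ0,\qquad
\begin{bmatrix}I&Q_i\\Q_i^\top&P_i\end{bmatrix}\succ0, \tag{12}
$$

with $\alpha_i>0$. In Step 3, the measured data are used, and $\mathcal A_1$ is replaced by $\bar X_{1,+}G_{N_1}$. Here $G_{N_1}$ is any matrix with $\bar X_{1,-}G_{N_1}=I$ and $U_-G_{N_1}=N_1$. Define

$$
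\begin{aligned}
F_1&:=A_1+B_1N_1,& F_2&:=A_2-\mathcal Y_1B_1N_2,\\
W_1&:=R_{1,-},& W_2&:=R_{2,-}-\mathcal Y_1R_{1,-}-E\bar X_{1,-},
\end{aligned}
$$

where $E:=R_{2,-}G_1-\mathcal Y_1R_{1,-}G_{N_1}$ and $R_{i,-}$ collects the values of $r_i$ during the experiment.

The next result is [1, Theorem 10] with two misprints corrected. The roles of $\Delta x_1$ and $\Delta x_2$ are interchanged in the second block of the last term of the estimate there, and one $Q_x$ in the LMIs for $N_2$ should be $Q_\zeta$.

**Theorem 3.** *Suppose that the above design is feasible and that*

$$
W_iW_i^\top\preceq\frac{\alpha_i^2}{2(2+\alpha_i)}Z_{i,+}Z_{i,+}^\top,\qquad i=1,2. \tag{13}
$$

*Then $F_1$ and $F_2$ are Schur. Let $h_i:=\max_{|z|=1}\|(zI-F_i)^{-1}\|$, and suppose also that $\|E\|\,\|B_1N_2\|\,h_1h_2<1$. Then there are $c>0$ and $p\in(0,1)$ such that, under $u=N_1\zeta_1+N_2\zeta_2$,*

$$
\|Lx(k)\|\le cp^k\|L\bar x(0)\|+\frac{c\|L\|}{1-p}\max_{0\le j<k}\|r(j)\|+\|L\Delta x(k)\|,
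$$

*where $r=\operatorname{col}(r_1,r_2)$, $\Delta x=\operatorname{col}(\Delta x_1,\Delta x_2)$, and the maximum is zero for $k=0$.*

*Proof.* By (11), $\bar X_{1,+}G_{N_1}=F_1-R_{1,-}G_{N_1}$. Hence (10) gives $A_2\mathcal Y_1-\mathcal Y_1F_1+B_2=E$. Substituting in (11), we find that for any input

$$
\begin{aligned}
\zeta_1^+&=F_1\zeta_1+B_1v_2-r_1,\\
\zeta_2^+&=E\zeta_1+A_2\zeta_2-\mathcal Y_1B_1v_2+\mathcal Y_1r_1-r_2.
\end{aligned} \tag{14}
$$

Evaluating these equations on the data and multiplying by $H_1$ and $H_2$, respectively, gives $F_i=(Z_{i,+}+W_i)H_i$.

We next repeat the estimate behind [2, Theorem 5], dropping the index $i$. Let $M:=QP^{-1}Q^\top=HPH^\top$. Schur complements in (12) give $0\preceq M\prec I$ and $Z_+(M+\alpha I)Z_+^\top\prec P$. For a real $y\ne0$, put $a:=Z_+^\top y$ and $b:=W^\top y$. Then

$$
\begin{aligned}
y^\top FPF^\top y&=(a+b)^\top M(a+b)\\
&\le a^\top Ma+\tfrac\alpha2\|a\|^2+\left(1+\tfrac2\alpha\right)\|b\|^2\\
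&\le a^\top Ma+\alpha\|a\|^2<y^\top Py,
\end{aligned}
$$

by Young's inequality and (13). Thus $F_1$ and $F_2$ are Schur.

In closed loop, (14) reads $\zeta_{1:2}^+=\Phi_1\zeta_{1:2}-Lr$, where

$$
\Phi_t:=\begin{bmatrix}F_1&B_1N_2\\tE&F_2\end{bmatrix},\qquad t\in[0,1].
$$

Suppose that $\Phi_t\operatorname{col}(q_1,q_2)=z\operatorname{col}(q_1,q_2)$ with $|z|=1$. Then $\|q_1\|\le h_1\|B_1N_2\|\|q_2\|$ and $\|q_2\|\le h_2\|E\|\|q_1\|$, which forces $q_1=q_2=0$. So no $\Phi_t$ has an eigenvalue on the unit circle. Since $\Phi_0$ is Schur and the spectral radius is continuous, $\Phi_1$ is Schur.

Choose $c$ and $p$ with $\|\Phi_1^k\|\le cp^k$ for all $k\geq0$. The estimate follows by summing the geometric series and using $Lx=\zeta_{1:2}-L\Delta x$. ∎

### D. Numerical Example

Take three scalar subsystems with $A_i=B_i=1$, and let $T=2$. The inputs $u(0)=-1$ and $u(1)=1$ produce the successive states $(1,0,1)$, $(0,1,1)$ and $(1,1,2)$. The design, with (8) in place of Step 2, admits the following solutions.

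| $i$ | $Z_{i,-}$ | $Z_{i,+}$ | $V_{i,-}$ | $Q_i^\top$ | $N_i$ | $\mathcal Y_i$ |
|---|---|---|---|---|---|---|
| 1 | $[1,\ 0]$ | $[0,\ 1]$ | $[-1,\ 1]$ | $[1,\ 0]$ | $-1$ | $-1$ |
| 2 | $[1,\ 1]$ | $[1,\ 2]$ | $[0,\ 1]$ | $[2,\ -1]$ | $-1$ | $[1,\ -2]$ |
| 3 | $[2,\ 3]$ | $[3,\ 5]$ | $[1,\ 2]$ | $[5,\ -3]$ | $-1$ | |

The resulting feedback is $u=-3x_1-3x_2-x_3$, and the closed-loop characteristic polynomial is $z^3$.

Now give the first subsystem a second input channel, left at zero during the experiment. The rank conditions of [1] on $\operatorname{col}(Z_{i,-},V_{i,-})$ fail. The computation is unchanged, apart from a zero row in each $V_{i,-}$ and $N_i$, and Theorem 1 still applies.

## IV. Conclusion

For noise-free data, the data-driven forwarding design of [1] is stabilising whenever it is feasible, and this follows from one induction on transitions and the Lyapunov test. The same induction yields a recursion that involves only the data. For noisy data we have recovered the guarantees of [1], whose stability estimate covers two subsystems. Longer noisy cascades are not treated here.

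## References

[1] J. Mao, E. Williams, T. Mylvaganam, and G. Scarciotti, "One equation to rule them all—Part I: Direct data-driven cascade stabilisation," arXiv:2508.17248, 2025.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 909–924, 2020.

[3] F. Mazenc and L. Praly, "Adding an integration and global asymptotic stabilization of feedforward systems," in *Proc. 33rd IEEE Conf. Decision and Control*, 1994.

[4] R. Sepulchre, M. Janković, and P. V. Kokotović, "Integrator forwarding: A new recursive nonlinear robust design," *Automatica*, vol. 33, no. 5, pp. 979–984, 1997.

[5] J. W. Simpson-Porco, D. Astolfi, and G. Scarciotti, "Steady-state cascade operators and their role in linear control, estimation, and model reduction problems," arXiv:2408.07568, 2024.

[6] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

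[7] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," arXiv:1908.00468, 2019.

[8] H. L. Trentelman, H. J. van Waarde, and M. K. Camlibel, "An informativity approach to the data-driven algebraic regulator problem," arXiv:2009.01552, 2020.
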